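\documentclass[12pt]{amsart}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title[Long-run averages in Cournot models with tax evasion]{Sharp bounds for long-run averages in symmetric Cournot models with tax evasion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Cournot model with tax evasion, the equilibrium price does not depend on the fine. We show that the long-run average price under gradient adjustment can depend on it. We assume identical firms, constant marginal cost, concave revenue and no delay. If demand is inelastic at the equilibrium, then stiff fines and slowly revised declarations create attracting cycles with an explicit limiting distribution of output. We prove that this distribution is extremal over all convex fines and all adjustment speeds. The resulting sharp bounds hold for symmetric solutions with any number of firms, and for all feasible solutions of the duopoly when the fine is not confiscatory. For linear demand, every symmetric cycle raises both the mean price and the mean profit, and we find the supremum of the mean price in closed form.
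\end{abstract}

\maketitle

\section*{Introduction}

A classical conclusion in the theory of the tax-evading firm is that production can be separated from evasion \cite{WC,Y}. It holds in the Cournot oligopoly of Goerke and Runkel \cite{GR}, where the fine determines how much revenue a given set of firms declares but has no effect on their equilibrium output. Dynamic versions of this model have been studied near the equilibrium. Bund\u{a}u, Neam\c{t}u and Opri\c{s} \cite{BNO} found Hopf bifurcations caused by a delay when demand has unit elasticity, and Itz\'a-Ortiz, Villafuerte-Segura and Alvarado-Santos \cite{IVA} related them to the ratio of the marginal costs. In \cite{VAI}, the latter authors gave sufficient conditions for stability at all delays. They also found numerically a duopoly with linear demand and identical firms which is unstable even without delay, although the same market is stable when evasion is impossible.

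That example leads to a question which does not seem to have been asked. If the firms never settle, is the fine still neutral on average, and if not, how far can it move the market? The purpose of this paper is to answer the question for identical firms with constant marginal cost, concave revenue and no delay. Along symmetric solutions, neutrality can fail exactly when demand is inelastic at the equilibrium. In that case we give sharp bounds, valid for all convex fines and all speeds, for the average of every convex function of the reciprocal of marginal revenue. For increasing fines we also show that every distribution of output on an explicit interval which satisfies one moment condition is approached by attracting cycles. For a duopoly whose fine is not confiscatory, we prove that every feasible solution becomes symmetric, so the bounds apply to all of them.

Recurrent high prices without an agreement are known in other settings, such as Edgeworth cycles \cite{MT} and learning algorithms \cite{BM,CW}. It is also known that fluctuations may benefit oligopolists \cite{H}. Here the cycles are deterministic, the firms are myopic, and the cause is the tax return. Our moment condition is an averaging identity of the kind Volterra used for predator--prey cycles, and the existence of our cycles rests on the standard theorem on relaxation oscillations \cite{KS}. The new ingredients are a comparison of an arbitrary cycle, at arbitrary speeds, with one singular cycle, and a Lyapunov function for the difference between two firms.

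The paper has four sections. Section~1 describes the model and reduces it to the plane. Section~2 contains the bounds and the proof that they are sharp. In Section~3 we evaluate them for linear demand, and in Section~4 we interpret them.

\section{The model}

There are $n\geq2$ firms. Firm $i$ produces $x_i$ at unit cost $c>0$ and declares the revenue $z_i$. Let $X=\sum_i x_i$, let $p$ be the inverse demand, and let $e_i=x_ip(X)-z_i$ be the undeclared revenue. The tax rate is $\sigma\in(0,1)$, the probability of an audit is $q\in(0,1)$, and the fine is $F$. As in \cite{GR,VAI}, the expected profit is
\[
P_i=(1-q\sigma)x_ip(X)-cx_i-(1-q)\sigma z_i-qF(e_i).
\]
We write
\[
s=1-\sigma,\qquad \mu(e)=1-q\sigma-qF'(e).
\]
Thus $\mu$ is the part of one more unit of undeclared revenue that a firm expects to keep. The firms adjust $x_i$ and $z_i$ in proportion to $\partial P_i/\partial x_i$ and $\partial P_i/\partial z_i$. After a rescaling of time,
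\begin{equation}\label{full}
\dot x_i=\mu(e_i)\bigl(p(X)+x_ip'(X)\bigr)-c,\qquad
\dot z_i=\eps\bigl(s-\mu(e_i)\bigr),
\end{equation}
where $\eps>0$ is the ratio of the two speeds. For $n=2$ this is the system of \cite{VAI} with identical firms and zero delay.

Throughout, $p$ is smooth on an interval $[0,\bar X]$ and
\begin{equation}\label{demand}
p'<0,\qquad 2p'(X)+Xp''(X)<0,\qquad p(\bar X)=0,\qquad sp(0)>c.
\end{equation}
We treat two classes of fines at once by fixing either $\beta=1-q\sigma$ or $\beta=\infty$.

\begin{definition}
A smooth fine $F\colon\mathbb R\to\mathbb R$ is \emph{admissible} if $F''>0$, $\mu<\beta$, and $\mu(e^*)=s$ for some $e^*$. It is \emph{moderate} if also $\mu>0$. A solution of \eqref{full} is \emph{feasible} if it exists and satisfies $x_i\geq0$ and $X\leq\bar X$ for all $t\geq0$. It is \emph{symmetric} if all the pairs $(x_i,z_i)$ coincide. A \emph{cycle} is a nonconstant periodic solution which is feasible and symmetric.
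\end{definition}

All fines below are admissible. The choice $\beta=1-q\sigma$ is the usual requirement $F'>0$. The choice $\beta=\infty$ also allows fines which punish excessive declarations, such as the fine $2e^2$ of \cite{VAI} taken on the whole line. A moderate fine is one that is not confiscatory: additional revenue always raises expected profit. Feasible solutions are bounded, since $\dot z_i$ has the sign of $x_ip(X)-z_i-e^*$.

When every firm produces $x$, its revenue and its marginal revenue are
\[
R(x)=xp(nx),\qquad M(x)=p(nx)+xp'(nx).
\]
By \eqref{demand}, $R''<0$, $M'<0$, and $R'<M$ for $x>0$. Also, $M$ has a zero $x_0<\bar X/n$. On $[0,x_0)$ we define the increasing function
\[
\nu(x)=c/M(x).
\]
Table~\ref{outputs} lists the outputs that we will need. When $\beta=\infty$ we put $x_W=x_0$ and $1/(\beta-s)=0$.

\begin{table}[h]
\begin{tabular}{|c|c|l|}\hline
\bf Output&\bf Equation&\bf Meaning\\ \hline
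$x_R$&$R'=0$&maximizes revenue\\ \hline
$x^*$&$\nu=s$&Cournot equilibrium\\ \hline
$x_W$&$\nu=\beta$&output during a price war\\ \hline
$x_0$&$M=0$&Cournot equilibrium at zero cost\\ \hline
\end{tabular}
\medskip
\caption{\label{outputs}Reference outputs. None depends on $F$ or $\eps$.}
\end{table}

Demand is inelastic at the equilibrium if and only if $x^*>x_R$. In that case we define $x_L\in(0,x_R)$ and $D>0$ by
\[
R(x_L)=R(x_W),\qquad D=R(x_R)-R(x_W).
\]

Symmetric solutions satisfy
\begin{equation}\label{plane}
\dot x=\mu(e)M(x)-c,\qquad \dot z=\eps\bigl(s-\mu(e)\bigr),\qquad e=R(x)-z.
\end{equation}
The only equilibrium is $(x^*,z^*)$, where $z^*=R(x^*)-e^*$. For $x<x_0$ we have $\dot x=M(\mu-\nu)$. Hence the Li\'enard variable $w=z+\eps\int_0^x dy/M(y)$ satisfies
\begin{equation}\label{w}
\dot w=\eps\bigl(s-\nu(x)\bigr).
\end{equation}

\begin{lemma}\label{shape}
On a cycle, $x<x_W$. In each period $x(t)$ has exactly two critical points, a minimum below $x^*$ and a maximum above $x^*$.
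\end{lemma}

\begin{proof}
The cycle surrounds the equilibrium, so $x$ takes values on both sides of $x^*$. It cannot reach $x_0$ from below, because $\dot x=-c$ there. At its maximum, $\nu(x)=\mu<\beta$, so $x<x_W$.

At a critical point we have $\mu=\nu(x)$, and $x\ne x^*$ because the solution is not constant. Moreover, $\ddot x=-\eps\mu'M(s-\nu)$ has the sign of $x^*-x$. So the critical points are strict minima below $x^*$ and strict maxima above $x^*$. Between a minimum and the next maximum, the orbit crosses the half line $x=x^*$, $z>z^*$. This half line is transversal to the flow, so a closed orbit meets it only once.
\end{proof}

The next lemma will control the difference between two firms.

\begin{lemma}\label{lyap}
Let $h\colon[0,\infty)\to\mathbb R$ be $C^1$, nondecreasing and eventually constant, and let $\zeta_0>0$. There is a $C^1$ function $V$ on $\mathbb R\times(0,\zeta_0]$, bounded on bounded sets, with the following property. If $A,\phi,r$ are nonnegative continuous functions of time and
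\begin{equation}\label{diff}
\dot\xi=-A\xi-h(r)\phi\,(r\xi-\zeta),\qquad \dot\zeta=\eps\phi\,(r\xi-\zeta),
\end{equation}
then $\frac{d}{dt}V(\xi,\zeta)\leq-A\xi$ whenever $\xi>0$ and $0<\zeta\leq\zeta_0$. If $h>0$, then $V$ is increasing in both variables.
\end{lemma}

\begin{proof}
For $\zeta>0$, put $\tilde h(\xi,\zeta)=h(\zeta/\xi)$ if $\xi>0$, and $\tilde h(\xi,\zeta)=h(\infty)$ if $\xi\leq0$. This function is $C^1$, bounded and nonincreasing in $\xi$. Let $V(\xi,\zeta)$ be the value at $\zeta_0$ of the solution of $d\xi/d\zeta=-\tilde h/\eps$ through $(\xi,\zeta)$. Then
\[
|V-\xi|\leq\frac{\zeta_0}{\eps}\sup|h|,\qquad
\eps V_\zeta=\tilde hV_\xi,\qquad
V_\xi=\exp\Bigl(-\frac1\eps\int_\zeta^{\zeta_0}\tilde h_\xi\Bigr)\geq1,
\]
where the integral is taken along that solution. For $\xi>0$, equation \eqref{diff} and the monotonicity of $h$ give
\[
\dot V=-V_\xi\,\xi\Bigl[A+\phi\,\bigl(r-\zeta/\xi\bigr)\bigl(h(r)-h(\zeta/\xi)\bigr)\Bigr]\leq-A\xi.\qedhere
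\]
\end{proof}

\begin{proposition}\label{sync}
If $n=2$ and the fine is moderate, then for every $\eps>0$ every feasible solution satisfies $x_1-x_2\to0$ and $z_1-z_2\to0$.
\end{proposition}

\begin{proof}
Put $x=X/2$, $\xi=x_1-x_2$ and $\zeta=z_1-z_2$. Then $e_1-e_2=p\xi-\zeta$. Subtracting the equations of the two firms gives \eqref{diff} with
\[
A=\tfrac12\bigl(\mu(e_1)+\mu(e_2)\bigr)|p'(X)|,\qquad r=p(2x),\qquad h\bigl(p(2x)\bigr)=M(x),
\]
and with $\phi$ equal to the mean of $-\mu'$ between $e_1$ and $e_2$. The solution is bounded, so $A$ and $\phi$ lie between positive constants. Since $p'<0$ and $M'<0$, the function $h$ is increasing on $[0,p(0)]$. We extend it so that Lemma~\ref{lyap} applies.

The function $p(X)+x_0p'(X)$ vanishes at $X=2x_0$, and by \eqref{demand} it decreases for $X\geq2x_0$. So in the closed set where $x_1,x_2\geq x_0$, both marginal revenues are nonpositive and $\dot x_1,\dot x_2\leq-c$. A solution cannot remain in this set and cannot enter it from outside. After discarding an initial interval of time, we may therefore assume that $M(x)>0$ whenever $\xi=0$.

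The quadrant $\xi>0$, $\zeta>0$ is then forward invariant. Indeed, $\dot\zeta\geq-\eps\phi\zeta$ in it, and $\dot\xi=M\phi\zeta>0$ when $\xi=0<\zeta$. Suppose that the solution enters this quadrant. Lemma~\ref{lyap}, with $\zeta_0>\sup\zeta$, shows that $\xi$ is integrable. Since $\dot\xi$ is bounded, $\xi\to0$. The second equation of \eqref{diff} then gives $\zeta\to0$. The opposite quadrant is treated by exchanging the firms.

In the remaining case $\xi\zeta\leq0$ at all times. Then $\zeta\dot\zeta\leq-\eps\phi\zeta^2$, so $\zeta\to0$. Since $\ddot\zeta$ is bounded, also $\dot\zeta\to0$. Finally, $\dot\xi=-A\xi-M\dot\zeta/\eps$ gives $\xi\to0$.
\end{proof}

We call a cycle \emph{attracting} if its $2n-1$ nontrivial Floquet multipliers for \eqref{full} lie in the open unit disc. Such a cycle attracts all nearby solutions, symmetric or not.

\begin{proposition}\label{transverse}
Let $n\geq2$, the admissible fine and $\eps>0$ be arbitrary. If the nontrivial multiplier of a cycle for the planar system \eqref{plane} is less than one, then the cycle is attracting.
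\end{proposition}

\begin{proof}
Linearize \eqref{full} along the cycle and subtract the equations of firm $1$ from those of each other firm. The remaining multipliers are those of $n-1$ copies of
\[
\dot v=-\mu|p'|v-M\phi\,(pv-\zeta),\qquad\dot\zeta=\eps\phi\,(pv-\zeta),\qquad\phi=-\mu'(e)>0.
\]
Let $J(x)=\exp\int_0^x|p'(ny)|M(y)^{-1}dy$ and $\xi=J(x)v$. Since $\dot x/M=\mu-\nu$, we obtain \eqref{diff} with $A=\nu|p'|>0$, $r=p/J$ and $h(r)=MJ$. The function $p/J$ has negative derivative in $x$, and $(MJ)'=J\,(np'+Xp'')<0$. So $h$ is well defined, positive and increasing on the compact range of $r$. We extend it to a positive function as in Lemma~\ref{lyap}.

The off-diagonal coefficients of this linear system are positive, so its monodromy matrix is positive. The spectral radius $\rho$ of that matrix is therefore an eigenvalue with a positive eigenvector $(\xi_1,\zeta_1)$. The solution starting at this vector stays positive. Lemma~\ref{lyap}, with $\zeta_0$ large, gives $V(\rho\xi_1,\rho\zeta_1)<V(\xi_1,\zeta_1)$. Since $V$ is increasing in both variables, $\rho<1$.
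\end{proof}

\section{Long-run averages}

In this section we first bound the averages over an arbitrary cycle. We then construct cycles which approach the bounds.

By \eqref{w} and Lemma~\ref{shape}, along a cycle $w$ increases by some amount $H>0$ while $x<x^*$, and decreases by the same amount while $x>x^*$. For $y<x^*$, let $\alpha(y)$ be the increase of $w$ while $x\leq y$. The following estimate is the main step. Its right-hand side involves neither the fine nor the speeds.

\begin{lemma}\label{key}
If a cycle exists, then $x^*>x_R$. On every cycle, $x>x_L$ and $R(x_W)<z+e^*\leq R(x_R)$. Moreover,
\begin{equation}\label{dominance}
\frac{\alpha(y)}{H}\leq\frac{R(y)-R(x_L)}{D}\qquad\text{for }x_L\leq y\leq x_R.
\end{equation}
\end{lemma}

\begin{proof}
Let $I=[0,x_R]\cap[0,x^*)$. When $x\in I$, equation \eqref{plane} gives
\[
\dot e=(\eps+MR')\bigl(\mu(e)-\gamma(x)\bigr),\qquad\text{where}\quad
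\gamma=s-(s-\nu)\frac{MR'}{\eps+MR'}.
\]
On $I$, the functions $s-\nu>0$ and $MR'\geq0$ have negative derivatives. Hence $\gamma'>0$ and $\nu<\gamma\leq s$ on $I$.

We claim that $\mu(e)<\gamma(x)$ from the minimum of $x$ onwards, for as long as $x$ rises within $I$. At the minimum, $\mu=\nu<\gamma$. At a first time of equality we would have $\dot e=0$, so the derivative of $\mu(e)-\gamma(x)$ would be $-\gamma'\dot x<0$. This is impossible for a function that reaches zero from below. The claim follows, and it yields
\begin{equation}\label{rise}
e>e^*\quad\text{and}\quad\dot e<0\qquad\text{while $x$ rises within $I$.}
\end{equation}

Suppose that $x^*\leq x_R$. By continuity, $\mu\leq s=\nu(x^*)$ when the rising output reaches $x^*$. Thus $\dot x\leq0$ at that time, contrary to Lemma~\ref{shape}. Hence $x^*>x_R$ and $I=[0,x_R]$.

At an extremum of $z$ we have $e=e^*$, so $z+e^*=R(x)\leq R(x_R)$. At the minimum of $z$ we also have
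\[
\dot x=M(s-\nu),\qquad 0\leq\ddot z=-\eps\mu'R'\dot x.
\]
If $x<x^*$ there, then $\dot x>0$ and $R'\geq0$, which contradicts \eqref{rise}. So $x^*\leq x<x_W$ there. Consequently $z+e^*>R(x_W)=R(x_L)$ on the whole cycle.

Let $x_{\min}$ be the least output on the cycle. Since $\alpha(y)=0$ for $y\leq x_{\min}$, we may assume that $x_{\min}<x_R$. For $y\in[x_{\min},x_R]$, let $z_-(y)$ and $z_+(y)$ be the values of $z$ when $x$ falls and rises through $y$. By \eqref{rise}, $z_+(y)<R(y)-e^*$. Therefore
\[
\alpha(y)=z_+(y)-z_-(y)<R(y)-R(x_L).
\]
The choice $y=x_{\min}$ shows that $x_{\min}>x_L$. While $x$ rises from $y$ to $x_R$, the quantity $w-z$ increases and, by \eqref{rise}, $e$ decreases. Therefore
\[
H-\alpha(y)\geq z_+(x_R)-z_+(y)\geq R(x_R)-R(y).
\]
The last two displays give $\alpha(y)\bigl(R(x_R)-R(y)\bigr)\leq\bigl(H-\alpha(y)\bigr)\bigl(R(y)-R(x_L)\bigr)$, which is \eqref{dominance}.
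\end{proof}

\begin{definition}
Suppose that $x^*>x_R$. The \emph{extremal distribution} $\omega$ is the probability measure proportional to
\begin{equation}\label{omega}
\frac{R'(x)}{s-\nu(x)}\,\mathbf 1_{[x_L,x_R]}(x)\,dx+\frac{D}{\beta-s}\,\delta_{x_W},
\end{equation}
where $\delta_x$ is the unit mass at $x$. A continuous function $u$ on $[0,\bar X/n]$ is \emph{$\nu$-convex} if $u=\psi\circ\nu$ on $(0,x_W)$ for a convex function $\psi$.
\end{definition}

We write $\av{\cdot}$ for the time average over a cycle. The \emph{distribution} of a cycle is the distribution of $x(t)$ over one period.

\begin{proposition}\label{bounds}
On every cycle $\av{\nu}=s$, and every $\nu$-convex function $u$ satisfies
\[
u(x^*)\leq\av{u}\leq\int u\,d\omega.
\]
The first inequality is strict if $\psi$ is strictly convex.
\end{proposition}

\begin{proof}
Integrating \eqref{w} over a period gives $\av\nu=s$. The lower bound is then Jensen's inequality.

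Put $\lambda=\int u\,d\omega$. For $x\neq x^*$ define
\[
S(x)=\frac{u(x)-u(x^*)}{\nu(x)-s},\qquad
\chi(x)=\frac{u(x)-\lambda}{\nu(x)-s}=S(x)-\frac{\lambda-u(x^*)}{\nu(x)-s},
\]
and extend both functions to $x_W$ by continuity. By convexity, $S$ is nondecreasing. The integral of $u-u(x^*)$ against \eqref{omega} equals $DS(x_W)-\int_{x_L}^{x_R}SR'\,dx\geq0$. Thus $\lambda\geq u(x^*)$, and so $\chi$ is nondecreasing on each side of $x^*$. The integral of $u-\lambda$ against \eqref{omega} vanishes, that is,
\begin{equation}\label{balance}
\frac1D\int_{x_L}^{x_R}\chi R'\,dx=\chi(x_W).
\end{equation}

Let $T$ be the period. By \eqref{w},
\[
\eps\int_0^T(u-\lambda)\,dt=\int_{x>x^*}\chi\,|dw|-\int_{x<x^*}\chi\,|dw|.
\]
The first integral on the right is at most $H\chi(x_W)$. On the part $x<x^*$ of the cycle, $|dw|/H$ is a probability measure. By \eqref{dominance}, the distribution of $x$ under this measure stochastically dominates the probability $R'\,dx/D$ on $[x_L,x_R]$. Since $\chi$ is nondecreasing below $x^*$, equation \eqref{balance} shows that the second integral is at least $H\chi(x_W)$. Hence $\av u\leq\lambda$.
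\end{proof}

To construct cycles we use the theorem on relaxation oscillations, in the form given in \cite[Theorem~2.1]{KS}. Consider a smooth system $\dot x=f(x,z)$, $\dot z=\eps g(x,z)$ with $f_z>0$, for which the set $f=0$ is a graph $z=Z(x)$. Suppose that there are $y_1<y_2<y_3<y_4$ such that
\begin{equation}\label{S}
\begin{gathered}
Z'>0\ \text{on }[y_1,y_2)\cup(y_3,y_4],\qquad Z'<0\ \text{on }(y_2,y_3),\\
Z''(y_2)Z''(y_3)\neq0,\qquad Z(y_1)=Z(y_3),\qquad Z(y_2)=Z(y_4).
\end{gathered}
\end{equation}
Suppose also that $g>0$ on the arc of the graph over $[y_1,y_2]$, and $g<0$ on the arc over $[y_3,y_4]$. Then for small $\eps$ there is a periodic orbit with nontrivial multiplier less than one. As $\eps\to0$, it converges in the Hausdorff distance to the closed curve formed by the two arcs and the two horizontal segments that join their ends.

\begin{proposition}\label{relax}
Suppose that $Z=R-\mu^{-1}\circ\nu$ is defined on $[y_1,y_4]\subset(0,x_W)$ and satisfies \eqref{S}, with $y_2<x^*<y_3$. Then for small $\eps$ there is an attracting cycle. As $\eps\to0$, its distribution converges weakly to the probability on $[y_1,y_2]\cup[y_3,y_4]$ with density proportional to $Z'/|s-\nu|$.
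\end{proposition}

\begin{proof}
For \eqref{plane} we have $f_z=-\mu'M>0$, the set $f=0$ is the graph of $Z$, and $g=s-\nu$ on this graph. The quoted theorem gives a cycle, which is attracting by Proposition~\ref{transverse}.

Fix a closed interval $K\subset(y_2,y_3)$ with $x^*$ in its interior. The cycle passes over $K$ twice per period. It does so near the horizontal segments, where $|\dot x|$ is bounded away from zero. Hence the time spent over $K$ stays bounded as $\eps\to0$. Elsewhere $\eps\,dt=|dw|/|s-\nu(x)|$, and the factor $1/|s-\nu|$ is bounded.

Since $w=z+O(\eps)$, the range of $w$ converges to $[Z(y_1),Z(y_2)]$. For small $\eps$, a given interior level of $w$ is crossed once on each side of $x^*$. The two crossing points converge to the points of the two arcs at that height. For continuous $u$, dominated convergence now gives
\[
\eps\int_0^Tu(x(t))\,dt\longrightarrow\int_{[y_1,y_2]\cup[y_3,y_4]}\frac{u\,Z'}{|s-\nu|}\,dx.
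\]
It remains to divide by the same limit for $u=1$.
\end{proof}

The next proposition concerns fines which become stiff as $\kappa\to0$.

\begin{proposition}\label{stiff}
Suppose that $x^*>x_R$, and let $F_\kappa(e)=\kappa F_1(e/\kappa)$, where
\[
F_1(e)=\frac\beta q\log(1+\exp e)\quad\text{if }\beta=1-q\sigma,\qquad
F_1(e)=2e^2\quad\text{if }\beta=\infty.
\]
For small $\kappa>0$, Proposition~\ref{relax} applies to $F_\kappa$. The limiting distribution given there converges weakly to $\omega$ as $\kappa\to0$.
\end{proposition}

\begin{proof}
Let $\mu$ and $e^*$ be those of $F_1$. In the first case $\mu(e)=\beta/(1+\exp e)$, so the fines are moderate. In both cases they are admissible, and $E=\mu^{-1}\circ\nu$ is defined on $[0,x_W)$ and decreases to $-\infty$. For the fine $F_\kappa$ we have
\[
Z=R-\kappa E,\qquad Z'=|E'|(\kappa-\Theta),\qquad\text{where}\quad\Theta=-R'/|E'|.
\]
In the two cases, respectively,
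\[
\Theta=-\frac{R'\,\nu(\beta-\nu)}{\beta\nu'}\qquad\text{and}\qquad\Theta=-\frac{4qR'M^2}{c|M'|}.
\]
So $\Theta$ is smooth on $[0,x_W]$, negative on $[0,x_R)$ and positive on $(x_R,x_W)$. It has a simple zero at $x_R$ and a zero of order one or two at $x_W$. For small $\kappa$, the equation $\Theta=\kappa$ therefore has exactly two solutions $y_2<y_3$. Both are simple, and $y_2\to x_R$, $y_3\to x_W$ as $\kappa\to0$.

Since $Z\to R$ in $C^1$ on $[0,x^*]$, we have $Z(0)\to0$ and $Z(y_2)\to R(x_R)$. The value $Z(y_3)$ is the minimum of $Z$ on $[x^*,x_W)$. On that interval $Z\geq R(x_W)-\kappa e^*$ and $Z\to R$ pointwise, so $Z(y_3)\to R(x_W)>0$. Finally, $Z(x)\to\infty$ as $x\to x_W$. Hence there are $y_1$ and $y_4$ satisfying \eqref{S}, and $y_1\to x_L$, $y_4\to x_W$.

The measure $Z'\,dx/(s-\nu)$ on $[y_1,y_2]$ thus converges to the first term of \eqref{omega}. On $[y_3,y_4]$, the integral of $Z'$ is $Z(y_2)-Z(y_3)\to D$, and $1/(\nu-s)\to1/(\beta-s)$ uniformly. This gives the second term.
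\end{proof}

Where demand is inelastic, the identity $\av\nu=s$ turns out to be the only restriction on the distribution of output below $x_W$.

\begin{proposition}\label{folk}
Suppose that $x^*>x_R$ and $\beta=1-q\sigma$. Every probability $m$ on $[x_R,x_W]$ with $\int\nu\,dm=s$ is a weak limit of distributions of attracting cycles with moderate fines.
\end{proposition}

\begin{proof}
First let $m$ have a density $\varrho$ carried by $[y_1,y_2]\cup[y_3,y_4]$, where
\[
x_R<y_1<y_2<x^*<y_3<y_4<x_W.
\]
Assume that $\varrho$ is smooth on these intervals, and positive except for simple zeros at $y_2$ and $y_3$. Choose a smooth positive function $Y$ such that $Y'=|s-\nu|\varrho$ on the two intervals, $Y'<0$ between them, and $Y(y_3)=Y(y_1)$. The condition $\int\nu\,dm=s$ gives $Y(y_4)=Y(y_2)$. So $Y$ satisfies \eqref{S}.

Since $R'<0$ on $[y_1,y_4]$, the function $E=R-\eta Y$ has negative derivative there for small $\eta>0$. The formula $\mu(E(x))=\nu(x)$ then defines a smooth function $\mu$ on a compact interval, with $\mu'<0$ and $0<\mu<\beta$. Extend $\mu$ to $\mathbb R$ with the same properties, and put $F(e)=q^{-1}\int_0^e(\beta-\mu)$. This fine is admissible and moderate, and $Z=\eta Y$. By Proposition~\ref{relax}, its cycles have distributions converging to $m$.

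Next let $m\neq\delta_{x^*}$ be arbitrary. It is a weak limit of densities of the above shape, if we ignore the moment condition. For these densities, the integrals of $|s-\nu|\varrho$ over the two sides of $x^*$ tend to the same positive number. So the moment condition is restored by multiplying the two sides by factors that tend to one. Finally, $\delta_{x^*}$ is a limit of two-point measures which satisfy the condition.
\end{proof}

A \emph{long-run distribution} of a feasible solution is a weak limit point, as $T\to\infty$, of the distribution of $X(t)/n$ over $0\leq t\leq T$. We can now state the main result.

\begin{theorem}\label{main}
Assume \eqref{demand}, and let the admissible fine and $\eps>0$ be arbitrary. Let $m$ be a long-run distribution of a feasible solution of \eqref{full}. Suppose either that the solution is symmetric, or that $n=2$ and the fine is moderate.
\begin{enumerate}
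\item If $x^*\leq x_R$, then $m=\delta_{x^*}$.
\item If $x^*>x_R$, then $m$ is carried by $(x_L,x_W)$, it satisfies $\int\nu\,dm=s$, and
\[
u(x^*)\leq\int u\,dm\leq\int u\,d\omega\qquad\text{for every $\nu$-convex $u$.}
\]
\end{enumerate}
The bounds in \textup{(2)} are sharp. The equilibrium attains the lower one, and $\omega$ is a weak limit of distributions of attracting cycles, for suitable admissible fines and values of $\eps$. If $\beta=1-q\sigma$, the fines can be taken moderate, and every probability on $[x_R,x_W]$ under which $\nu$ has mean $s$ is also such a limit.
\end{theorem}

\begin{proof}
The solution is bounded. So $m$ is the image of an invariant probability on its limit set in $\mathbb R^{2n}$. By hypothesis or by Proposition~\ref{sync}, this set consists of feasible symmetric states. By Poincar\'e's recurrence theorem almost every point is recurrent, and a recurrent point of a planar flow is an equilibrium or lies on a periodic orbit. By the ergodic theorem, $m$ is therefore a mixture of $\delta_{x^*}$ and distributions of cycles. Parts (1) and (2) now follow from Lemmas~\ref{shape} and \ref{key} and Proposition~\ref{bounds}. The remaining assertions are Propositions~\ref{stiff} and \ref{folk}.
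\end{proof}

\begin{remark}\label{positive}
\normalfont
System \eqref{full} does not impose $0\leq z_i\leq x_ip(X)$. If $D\leq R(x_W)$, these constraints do not affect sharpness. Indeed, replacing $F(e)$ by $F(e-e_0)$ plus a constant only translates the variables $z_i$. So we may arrange that $e^*=D$ and $F(0)=0$. Lemma~\ref{key} then gives $z>R(x_W)-D\geq0$ and $z\leq R(x_W)<R(x)$ on every cycle. The firms thus declare a positive amount and conceal a positive amount at all times.
\end{remark}

\section{Examples}

We now take $p(X)=a-bX$ with $a,b>0$. Then
\[
M=a-(n+1)bx,\qquad p=\frac{a+nM}{n+1},\qquad
R=R(x_R)-\frac{n(M-M_R)^2}{(n+1)^2b},
\]
where $M_R=(n-1)a/(2n)$. Put $M^*=c/s$, $M_W=c/\beta$ and $\theta=1-s/\beta$. Thus
\[
\theta=\frac{(1-q)\sigma}{1-q\sigma}\ \text{ for increasing fines},\qquad\theta=1\ \text{ if }\beta=\infty.
\]
We assume that demand is inelastic at the equilibrium, that is, $M^*<M_R$. For $n=2$ this reads $4c<a(1-\sigma)$, which is exactly the case that the stability condition of \cite{VAI} leaves open for linear demand and costs. For $n=2$ we also have $R(x_W)\geq\frac89R(x_R)$, so Remark~\ref{positive} applies.

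\subsection{Prices}
Let $p^*=p(nx^*)$, $d=M_R-M_W$ and $g=M_R-M^*$.

\begin{corollary}\label{price}
For linear demand with $M^*<M_R$, the mean price on every cycle is greater than $p^*$. Over all the fines, speeds and solutions covered by Theorem~\ref{main}, the long-run mean price has minimum $p^*$ and supremum
\[
p^*+\frac n{n+1}\cdot\frac{5d^3}{3d^2/\theta+6M^*\bigl(d-g\log(1+d/g)\bigr)}.
\]
\end{corollary}

\begin{proof}
The price $(a+nc/\nu)/(n+1)$ is strictly convex in $\nu$, so we only have to integrate it against $\omega$. In the variable $v=M-M_R$, the measure \eqref{omega} is proportional to the sum of
\[
\frac{v(v+M_R)}{v+g}\,dv\ \text{ on }[0,d]\qquad\text{and the mass}\quad\frac{d^2}2\cdot\frac{1-\theta}\theta\ \text{ at }v=-d.
\]
Its total mass is $d^2/(2\theta)+M^*\bigl(d-g\log(1+d/g)\bigr)$. Since $M_W=(1-\theta)M^*$, the integral of $M-M^*=v+g$ is
\[
\frac{d^3}3+\frac{M_Rd^2}2-\frac{M_Wd^2}2=\frac{5d^3}6.\qedhere
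\]
\end{proof}

As $c\to0$, the supremum tends to
\[
\frac a{n+1}+\frac{5\theta}3\Bigl(\frac a2-\frac a{n+1}\Bigr).
\]
In this limit the fine can raise the mean price by $5\theta/3$ times the gap between the Cournot and monopoly prices, and by no more. As $n\to\infty$ this expression tends to $5\theta a/6$, whereas the Cournot price $a/(n+1)$ tends to zero.

\subsection{Profits and taxable revenue}
The higher prices are not entirely lost to taxes and fines.

\begin{corollary}
For linear demand, the mean expected profit of each firm on every cycle is greater than its equilibrium profit under the same fine.
\end{corollary}

\begin{proof}
Let $\Phi(e)=qF(e)-(1-q)\sigma e$. Then $\Phi'=s-\mu$, and the profit is $P=sR-cx-\Phi(e)$. Since $xM=R-bx^2$, equation \eqref{plane} gives
\[
x\dot x+z\dot z/\eps=P-b\mu x^2-(e\Phi'-\Phi).
\]
The left-hand side has mean zero. So do $(\mu-\nu)x^2=x^2\dot x/M$ and $\Phi'=\dot z/\eps$. By convexity, $e\Phi'(e)-\Phi(e)\geq e^*\Phi'(e)-\Phi(e^*)$. Hence
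\[
\av P\geq b\av{\nu x^2}-\Phi(e^*).
\]
The function $(n+1)^2b^2\nu x^2=a^2\nu-2ac+c^2/\nu$ is strictly convex in $\nu$, and $\av\nu=s$. Therefore $\av P>bs(x^*)^2-\Phi(e^*)$, which is the equilibrium profit.
\end{proof}

Revenue is not $\nu$-convex in general. Its supremum comes from Proposition~\ref{folk} instead.

\begin{corollary}
For linear demand and $\beta=1-q\sigma$, suppose that $M_1=M_R-M_W/2$ is greater than $M^*$. Over all the fines, speeds and solutions covered by Theorem~\ref{main}, the supremum of the long-run mean revenue per firm is
\[
R(x^*)+\frac{\theta n(M_1-M^*)^2}{(n+1)^2b}.
\]
\end{corollary}

\begin{proof}
Since $M_W+2M_1=2M_R$, the terms in $M^2$ and $M$ cancel in
\[
L=R+\frac{n(M-M_W)(M-M_1)^2}{(n+1)^2bM}.
\]
So $L$ is affine in $\nu$, and $L\geq R$ for $x\leq x_W$. Hence $\int R\,dm\leq\int L\,dm=L(x^*)$, which is the stated value. The outputs at which $M=M_1$ and $M=M_W$ lie in $[x_R,x_W]$, on opposite sides of $x^*$. They therefore carry a probability under which $\nu$ has mean $s$. Equality holds for this probability, and Proposition~\ref{folk} approximates it by attracting cycles.
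\end{proof}

\subsection{A numerical example}
The unstable duopoly of \cite{VAI} has $a=80$, $b=10$, $c=4$, $\sigma=0.1$ and $q=0.5$. Its equilibrium price is about $29.6$, and a cartel would charge about $42.2$. For increasing fines, the supremum in Corollary~\ref{price} is about $30.5$. For $\beta=\infty$ it is about $48.8$. By Proposition~\ref{stiff}, the latter value is approached with large multiples of the fine $2e^2$ used in that example, provided that declarations are revised slowly. The firms then charge more on average than a cartel.

\section{Conclusions}

We have determined what remains of the neutrality of tax evasion when identical firms follow their marginal profits without delay. For the solutions covered by Theorem~\ref{main}, the equilibrium condition $M=c/(1-\sigma)$ survives as a statement about the harmonic mean of marginal revenue. If demand is inelastic, the fine has wide control over the rest of the distribution of output, within the limits set by $\omega$.

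The extremal cycle has a simple interpretation. Under a stiff fine, each firm keeps its revenue in line with its declaration. When demand is inelastic, a joint cut in output raises revenue and calls for a further cut, so the market jumps to a high price. Declarations then drift upwards, and the price falls, until revenue reaches its maximum. A price war follows and lasts until the declarations have come down again. Heavier penalties, which \cite{VAI} suggests as a way to raise declared revenue under its stability conditions, can therefore raise prices at the expense of consumers when those conditions fail.

We have not proved the bounds for a positive delay or for unequal firms. Nor have we proved them for all asymmetric solutions when $n\geq3$ or when the fine is not moderate. In the last two cases the cycles that we constructed are still attracting, by Proposition~\ref{transverse}, so neutrality fails on an open set of initial conditions.

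\end{document}
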